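\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}
\newcommand{\piO}{\pi_{\mathcal O}}

\title{Sample-Optimal Natural Option Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{natural option critic} of Tiwari and Thomas (2019) rests on two limiting Fisher information matrices, one for intra-option policies and one for terminations. It comes with no guarantee on the policy that is learned. We strengthen it by answering four questions: {\bf 1)} what is the Fisher information matrix of the whole architecture when all of its parts share parameters, {\bf 2)} how far does natural gradient ascent travel in this metric, {\bf 3)} how many samples suffice to reach an $\epsilon$-optimal policy, and {\bf 4)} can any algorithm use fewer. We show that $K$ natural gradient steps cover a distance of only $O(\sqrt{\log K})$. As a result, all the natural gradients of a run can be estimated for roughly the price of one. For smooth parameterizations, under approximation and coverage conditions, our algorithm is $\epsilon$-optimal up to approximation error after $\widetilde O(\epsilon^{-4})$ time steps, even if the Fisher matrix is singular. The best earlier bound we know of, even without options, is $O(\epsilon^{-6})$. If the nonzero eigenvalues of the scores' second moment matrix are at least $\lambda$, the bound becomes $\widetilde O(\epsilon^{-2}/\max\{\epsilon^2,\lambda\})$. Among dimension-free bounds this is optimal in both $\epsilon$ and $\lambda$, up to logarithms.
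\end{abstract}

\section{Introduction}
An agent that learns a library of skills will use some of them constantly and others almost never. A warehouse robot, for instance, may drive down aisles all day and free a jammed wheel once a month. Changing the parameters of the second skill barely changes the distribution of the robot's experience. Such nearly flat directions are to be expected in the options framework (Sutton, Precup, and Singh 1999), especially when the options are learned from reward alone, as in the \textit{option-critic} architecture (Bacon, Harb, and Precup 2017).

The \textit{natural gradient} (Amari 1998; Kakade 2001) rescales these directions using the Fisher information matrix. Tiwari and Thomas (2019) brought it to the option critic. Their two theorems identify the long-run Fisher matrices of the intra-option policies and of the terminations, for an ergodic chain, disjoint parameters and a fixed policy over options. They leave open a linear-cost treatment of the complete matrix, and they do not analyze convergence. Ordinary gradients for the complete architecture are known (Kostas, Nota, and Thomas 2020; Riemer et al.\ 2020). So are reductions to a single policy on a larger state space (Levy and Shimkin 2012; Zhang and Whiteson 2019). Through these reductions, the results to improve on are those for general smooth policies.

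For such policies, Agarwal et al.\ (2021, Section 6) prove global convergence with $O(\epsilon^{-6})$ samples and no lower bound on the Fisher matrix. They make $\epsilon^{-2}$ updates, each costing $\epsilon^{-4}$ samples. Later rates are faster but assume more. With a uniformly positive definite Fisher matrix the rate improves to $\widetilde O(\epsilon^{-3})$ (Liu et al.\ 2020; Wang et al.\ 2024) and to $\widetilde O(\epsilon^{-2})$ (Fatkhullin et al.\ 2023; Mondal and Aggarwal 2024). Cesani, Papini, and Restelli (2026) obtain $\widetilde O(\epsilon^{-2})$ by assuming gradient domination. Damping the matrix (Xu, Wang, and Liang 2020) introduces a bias constant governed by its smallest nonzero eigenvalue. Logarithmically many updates suffice for log-linear policies (Yuan et al.\ 2023), or given a regression oracle for the nonlinear function class (Alfano, Yuan, and Rebeschini 2023). Neither of these covers natural gradient steps on a general smooth parameterization.

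We first give the complete Fisher matrix at every horizon (Theorem \ref{thm:fisher}). This formula is elementary and contains both theorems of Tiwari and Thomas. We then bound the distance that natural gradient ascent travels in the corresponding geometry (Theorem \ref{thm:length}). Our main result, Theorem \ref{thm:main}, uses that bound to lower the sample complexity from $\epsilon^{-6}$ to $\epsilon^{-4}$, with time per step linear in the number of parameters. It is new, to our knowledge, even for a single option. Theorem \ref{thm:lower} shows that the rate is optimal, so any faster rate must depend on a further quantity, such as an eigenvalue or the dimension.

\section{Preliminaries and Notation}
We consider a finite \textit{Markov decision process} (MDP) with states $\mathcal S$, actions $\mathcal A$, possibly random rewards in $[0,1]$, and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. All values are multiplied by $1-\gamma$, so they lie in $[0,1]$. A \textit{geometric time} is an independent variable $I$ with $\Pr(I=t)=(1-\gamma)\gamma^t$ for $t\ge0$.

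For a distribution $m$ we write $\|f\|_m^2=\E_m[f^2]$, and for a vector $v$ we write $v^{\otimes2}=vv^T$. The \textit{Hellinger distance} $h$ is defined by $h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It is a metric, it does not increase when passing to marginals, and
\[h^2(P,P')\le\KL(P'\|P)\le\textstyle\sum P\,(P'/P-1)^2.\]

\subsection{Option Critic Framework}
Let $\mathcal O$ be a finite set of options. An agent that enters state $s$ with option $\bar o$ terminates it with probability $\beta_{\bar o}(s)\in(0,1)$. On termination it selects option $o$ with probability $\piO(s,o)>0$. The active option $o$ then takes action $a$ with probability $\pi_o(s,a)>0$. All three functions are differentiable in one shared vector $\theta\in\mathbb R^d$.

Following Levy and Shimkin (2012), we view the architecture as one policy. A \textit{context} is a pair $x=(s,\bar o)$, a \textit{choice} is a pair $c=(o,a)$, and a \textit{decision} is $z=(x,c)$. The probability of $c$ in context $x$ is
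\[
p_\theta(z)=\kappa(o|x)\,\pi_o(s,a),\qquad
\kappa(o|x)=(1-\beta_{\bar o}(s))\mathbf 1_{o=\bar o}+\beta_{\bar o}(s)\piO(s,o).
\]
If the next state is $s'$, the next context is $(s',o)$. We write $X_t$ and $Z_t$ for the context and decision at time $t$, and $\psi_\theta=\nabla\ln p_\theta$ for the \textit{score}.

\subsection{Policy Gradient Framework}
Let $Q_\theta(z)$ and $V_\theta(x)$ be the values of a decision and of a context. The \textit{advantage} is $A_\theta(z)=Q_\theta(z)-V_\theta(x)\in[-1,1]$. The agent can reset to a context drawn from a fixed distribution $d_0$, and its objective is $\rho(\theta)=\E_{d_0}V_\theta$.

As in Agarwal et al.\ (2021), exploration takes place at the first decision after a reset. Let $\nu$ be the law of a decision whose context comes from $d_0$ and whose choice comes from a fixed rule, such as the uniform one. Let $d_1$ be the law of the context that follows it. Define
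\[
\xi=\tfrac12(d_0+d_1),\qquad J(\theta)=\E_\xi V_\theta .
\]
Let $P_\theta$ be the law of the path $(Z_0,\dots,Z_I)$ under $p_\theta$, where $X_0\sim\xi$ and $I$ is a geometric time. The law of $Z_I$ is the discounted weighting $\mu_\theta$. Our samples will be drawn from
\[m_\theta=\tfrac12(\nu+\mu_\theta).\]

Fix a policy that is optimal from every context, and denote its quantities by $V^*,\rho^*,J^*,\mu^*$. Since $V^*\ge V_\theta$ and $d_0\le2\xi$,
\begin{equation}\label{eq:rhoJ}
\rho^*-\rho(\theta)\le2\,(J^*-J(\theta)).
\end{equation}
The \textit{performance difference lemma} (Kakade and Langford 2002) states that
\begin{equation}\label{eq:pdl}
J(\theta')-J(\theta)=H\,\E_{\mu_{\theta'}}A_\theta,\qquad J^*-J(\theta)=H\,\E_{\mu^*}A_\theta .
\end{equation}
The \textit{policy gradient theorem} (Sutton et al.\ 1999) states that $\nabla J(\theta)=H\,\E_{\mu_\theta}[\psi_\theta A_\theta]$.

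\subsection{Natural Actor Critic}
Let $G_\theta=\E[(\nabla\ln P_\theta)^{\otimes2}]$ be the Fisher information matrix of $P_\theta$. We call any solution of $G_\theta w=\nabla J(\theta)$ a natural gradient. A natural actor critic fits $w^T\psi_\theta$ to $A_\theta$ and moves $\theta$ along $w$. We use three conditions of the kind introduced by Agarwal et al.\ (2021).

\begin{assumption}[Smoothness]\label{as:1}
For every $z$, the map $\theta\mapsto\psi_\theta(z)$ is bounded in Euclidean norm by $L_1$ and is $L_2$-Lipschitz.
\end{assumption}
\begin{assumption}[Approximation]\label{as:2}
For every $\theta$, some $w$ with $\|w\|\le W$ has $\|w^T\psi_\theta-A_\theta\|^2_{m_\theta}\le\eapp$.
\end{assumption}
\begin{assumption}[Coverage]\label{as:3}
There is $C\ge1$ such that $\|w^T\psi_\theta-A_\theta\|_{\mu^*}^2\le C\|w^T\psi_\theta-A_\theta\|^2_\nu$ for all $\theta$ and all $\|w\|\le W$.
\end{assumption}

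Only the optimal policy has to be covered, and $\mu^*\le C\nu$ suffices. When $\eapp=0$, the relative condition number bound $\E_{\mu^*}\psi_\theta^{\otimes2}\preceq C\,\E_\nu\psi_\theta^{\otimes2}$ also suffices.

Let $\lambda\in[0,L_1^2]$ be a lower bound on the nonzero eigenvalues of $\Sigma_\theta=\E_{m_\theta}\psi_\theta^{\otimes2}$, valid for all $\theta$. This is not a further assumption, because \textit{$\lambda=0$ is allowed}. With $\theta_1$ the initial parameter, put
\[
\Gamma=\max\{1,\,L_1W,\,\sqrt{L_2}\,W\},\qquad D=\max\{1,\ \max_z\ln(1/p_{\theta_1}(z))\}.
\]

\section{Start State Fisher Information Matrix Over The Complete Path Manifold}
We treat all parameters together, on the manifold of laws of state-option-action paths. For policies without options this geometry is due to Bagnell and Schneider (2003) and Peters and Schaal (2008).

\subsection{Fisher Information Matrix Over The Complete Path Manifold}
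Write $\beta'=\kappa(\bar o|x)$ for the probability that the option is unchanged in context $x=(s,\bar o)$.

\begin{thm}[Complete Matrix At Every Horizon]\label{thm:fisher}
Let $\mathcal T$ be a horizon with finite mean, independent of the decisions, and suppose that the laws of $X_0$ and $\mathcal T$ do not depend on $\theta$. The Fisher information matrix of $(Z_0,\dots,Z_{\mathcal T-1})$ is
\[G_\theta^{\mathcal T}=\sum_{t\ge0}\Pr(\mathcal T>t)\,\E F_\theta(X_t),\]
where $F_\theta(x)=\E[\psi_\theta^{\otimes2}\,|\,x]$ is given by
\begin{equation}\label{eq:F}
F_\theta(x)=\sum_{o,a}\kappa(o|x)\pi_o(s,a)(\nabla\ln\pi_o(s,a))^{\otimes2}
+\frac{(\nabla\beta')^{\otimes2}}{\beta'(1-\beta')}
+(1-\beta')\operatorname{Cov}\big[\nabla\ln\piO(s,o)\big].
\end{equation}
The covariance is over $o\sim\piO(s,\cdot)$ conditioned on $o\ne\bar o$. The last two terms are absent if $|\mathcal O|=1$.
\end{thm}
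\begin{proof}Deferred to the appendix.\end{proof}

Time averages of the laws of a finite Markov chain always converge. Hence, for deterministic horizons, $G^{\mathcal T}_\theta/\mathcal T$ has a limit without any ergodicity condition.

Now specialize to the setting of Tiwari and Thomas, where $\piO$ is fixed and $\pi_o,\beta_o$ have disjoint parameters. The first term of \eqref{eq:F} gives the matrix in their Theorem 1, and the third term vanishes. Since $1-\beta'=\beta_{\bar o}(s)(1-\piO(s,\bar o))$, the second term equals $-\nabla\ln\beta_{\bar o}(s)\,(\nabla\ln\beta')^T$, which gives the matrix in their Theorem 2. The off-diagonal block that they omit is therefore exactly zero. If $\piO$ is learned too, the second term couples it to the terminations.

Equation \eqref{eq:F} also shows why we avoid eigenvalue assumptions. A parameter private to $\pi_o$ enters with weight $\kappa(o|x)$, so a rarely active option produces a small eigenvalue.

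\subsection{Compatible Function Approximation For The Complete Path Manifold}
Taking $\mathcal T=I+1$ gives $G_\theta=H\,\E_{\mu_\theta}\psi_\theta^{\otimes2}$. As in Kakade (2001), the normal equations for minimizing $\|w^T\psi_\theta-A_\theta\|_{\mu_\theta}^2$ are then $G_\theta w=\nabla J(\theta)$. One regression thus yields the natural gradient of the whole architecture, and it uses steps on which the option changes as well as those on which it does not. If $\eapp=0$, the vector in Assumption \ref{as:2} is an exact natural gradient. Also $\Sigma_\theta\succeq G_\theta/(2H)$, so a uniformly positive definite Fisher matrix gives $\lambda>0$.

An example is the tabular architecture with softmax policies and sigmoid terminations. Its Fisher matrix is singular at every $\theta$. The appendix shows that it satisfies Assumption \ref{as:1} with absolute constants, and Assumption \ref{as:2} with $\eapp=0$ and $W=\sqrt d$.

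\section{Length Of Natural Gradient Ascent Over The Complete Path Manifold}
The Hellinger distance is the finite counterpart of the Fisher metric, since $h^2(P_\theta,P_{\theta+v})=\frac14v^TG_\theta v+o(\|v\|^2)$. We use it to measure a whole run. For an integer $K\ge4D$ set
\begin{equation}\label{eq:eta}
\eta=\frac1\Gamma\sqrt{\frac DK},\qquad \varsigma^2=\frac{D\Gamma^2}{CK},\qquad \ell=1+\log_2K .
\end{equation}
Consider updates $\theta_{k+1}=\theta_k+\eta w_k$ for $k=1,\dots,K$, and abbreviate the subscript $\theta_k$ to $k$. The critic's errors are
\[
e_k=w_k^T\psi_k-A_k,\qquad \mathcal E^2=\frac1K\sum_{k=1}^K\E\|e_k\|_{m_k}^2 .
\]

\begin{thm}[Path Length]\label{thm:length}
Under Assumptions \ref{as:1} and \ref{as:3}, any random vectors $w_k$ with $\|w_k\|\le W$ satisfy
\begin{align}
\frac1K\sum_{k=1}^K\E[J^*-J(\theta_k)]&\le H\sqrt C\,\big(\tfrac32\varsigma+\sqrt2\,\mathcal E\big),\label{eq:regret}\\
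\sum_{k=1}^Kk\,\E\,\KL(P_{k+1}\|P_k)&\le HD^2\big(141H+17\,\mathcal E^2/\varsigma^2\big).\label{eq:energy}
\end{align}
In particular, if $\mathcal E=O(\varsigma)$ then $\E\sum_{k=1}^Kh(P_k,P_{k+1})=O(HD\sqrt{\log K})$.
\end{thm}
\begin{proof}Deferred to the appendix.\end{proof}

Inequality \eqref{eq:regret} is the regret lemma of Agarwal et al.\ (2021) in our notation. The new part is \eqref{eq:energy}, which is analogous to time-weighted energy estimates for convex gradient flows (Br\'ezis 1973). The step size alone would allow the run a length of order $\sqrt K$.

\section{Recursive Natural Option Critic Algorithm}
By \eqref{eq:regret}, it is enough to make about $\epsilon^{-2}$ updates with critics of accuracy $\epsilon$. Fitting one such critic from raw returns takes about $\epsilon^{-4}$ samples. We fit most of them to a less noisy target: the \textit{prediction} of an earlier critic, plus an estimate of how the advantage has changed since. The variance of this target is controlled by the Hellinger distance travelled, however much the features $\psi_\theta$ have changed. Theorem \ref{thm:length} says that this distance is usually small.

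Several ingredients are borrowed. Recursive variance reduction is due to Nguyen et al.\ (2017). It has been arranged on a binary tree by Arora et al.\ (2023) and applied to conservative policy iteration by Agarwal, Bullins, and Singh (2023). Sampling from a mixture of two policies is \textit{defensive importance sampling} (Hesterberg 1995), used for policy gradients by Paczolay et al.\ (2024). The coin-toss estimate of the advantage follows Agarwal et al.\ (2021).

An \textit{episode} under $\theta$ has two parts.
\begin{itemize}
\item The \textit{prefix} $y$ begins with a fair coin, which it records. On heads it consists of one decision drawn from $\nu$. On tails it is a path drawn from $P_\theta$. Its last decision, $Z$, has law $m_\theta$ and is not yet executed.
\item The \textit{continuation} $\omega$ begins with a uniform sign $B\in\{\pm1\}$ and a geometric time $I'$. If $B=1$ the agent executes $Z$. If $B=-1$ it executes a fresh choice from $p_\theta$ in the same context. It then executes $I'$ more decisions from $p_\theta$. The continuation records the sign and the executed decisions.
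\end{itemize}
Let $\Pi_\theta$ be the law of $(y,\omega)$, and let $U$ be the reward for the last executed decision. Given $y$, the mean of $U$ is $Q_\theta(Z)$ if $B=1$, and is the value of the context of $Z$ if $B=-1$. Therefore
\begin{equation}\label{eq:unbiased}
\E[2BU\,|\,y]=A_\theta(Z).
\end{equation}
An episode takes at most $2H$ time steps in expectation, including the step that may be needed to sample $\xi$.

Given an earlier pair $(\theta_j,w_j)$, draw $y$ under $\theta_k$. Then toss a fair coin to decide whether the whole continuation is drawn under $\theta_k$ or under $\theta_j$. Define the target $Y$ by
\begin{equation}\label{eq:target}
\varrho=\min\Big\{1,\sqrt{\tfrac{\Pi_j(y)}{\Pi_k(y)}}\Big\},\qquad
\Lambda=\frac{\Pi_j(\omega|y)}{\Pi_k(\omega|y)},\qquad
Y=\varrho\,w_j^T\psi_j(Z)+4BU\,\frac{1-\varrho\Lambda}{1+\Lambda}.
\end{equation}
Both likelihood ratios are running products of $p_j/p_k$, so no model of the environment is needed.

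\begin{lemma}\label{lem:target}
For fixed $\theta_k,\theta_j,w_j$, the target \eqref{eq:target} satisfies
\[
\E[Y|y]=A_k(Z)+\varrho\,e_j(Z),\qquad
\E[\varrho^2e_j(Z)^2]\le\|e_j\|_{m_j}^2,\qquad
\E\operatorname{Var}(Y|y)\le32\,h^2(\Pi_k,\Pi_j).
\]
\end{lemma}

Let $b_k$ be the largest power of two dividing $k$. Iteration $k$ builds on iteration $j=k-b_k$, its \textit{parent}. If $j=0$, it uses the plain target $Y=2BU$ from an episode under $\theta_k$. Given $\epsilon\in(0,1]$, let $K$ be the least power of two with $K\ge81H^2\Gamma^2D/\epsilon^2$. Define $\eta,\varsigma,\ell$ by \eqref{eq:eta}, and
\[
\alpha_0=\frac{\varsigma^2}{2^{15}\ell^2H^2D^2},\qquad
\alpha_k=\frac1{L_1^2}\min\Big\{\frac12,\frac{\alpha_0kK}{b_k^2}\Big\},\qquad
\lambda'=\frac{\lambda}{2\ell+2},
\]
\[
\tau=\frac1{\lambda'}\ln\Big(1+\frac{\lambda'\ell W^2}{\varsigma^2}\Big),\qquad
N_k=\lceil\tau/\alpha_k\rceil .
\]
For $\lambda=0$ we take the limit, $\tau=\ell W^2/\varsigma^2$.

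\begin{algorithm}
\caption{Recursive Natural Option-Critic Algorithm (RNOC)}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE $j\leftarrow k-b_k$ and $v_0\leftarrow0$
\FOR{$n=0,\dots,N_k-1$}
\STATE Run a new episode to get $(Z,Y)$, using \eqref{eq:target} if $j>0$ and $Y=2BU$ if $j=0$
\STATE $v_{n+1}\leftarrow$ projection of $v_n+\alpha_k\,(Y-v_n^T\psi_k(Z))\,\psi_k(Z)$ onto $\{\|v\|\le W\}$
\ENDFOR
\STATE $w_k\leftarrow$ average of $v_0,\dots,v_{N_k-1}$ with weights proportional to $(1-\alpha_k\lambda')^{-n}$
\STATE $\theta_{k+1}\leftarrow\theta_k+\eta w_k$
\ENDFOR
\STATE Return $\hat\theta=\theta_k$ for an independent uniform $k\in\{1,\dots,K\}$, drawn in advance
\end{algorithmic}
\end{algorithm}

The next lemma shows that a critic inherits its parent's error almost without amplification. The one after it carries Theorem \ref{thm:length} over from paths to episodes.

\begin{lemma}\label{lem:sgd}
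Let Assumptions \ref{as:1} and \ref{as:2} hold, and condition on all iterations before $k$. Put $\sigma_k^2=\E\operatorname{Var}(Y|y)$ and $j=k-b_k$. Then
\[
\E\|e_k\|^2_{m_k}\le\Big(1+\frac1\ell\Big)\Big(\|e_j\|_{m_j}^2+3\eapp+\frac{\varsigma^2}\ell+\alpha_kL_1^2\sigma_k^2\Big),
\]
where the term $\|e_j\|_{m_j}^2$ is absent if $j=0$.
\end{lemma}

\begin{lemma}\label{lem:episode}
Under Assumption \ref{as:1}, $\ \KL(\Pi_{k+1}\|\Pi_k)\le\ell\,\KL(P_{k+1}\|P_k)+2HD/K^2$.
\end{lemma}

Accurate critics make the run short, and a short run makes the critics accurate. Solving these two inequalities together gives the main result.

\begin{thm}[Sample Complexity]\label{thm:main}
Under Assumptions \ref{as:1}--\ref{as:3}, Algorithm \ref{alg} satisfies $\mathcal E^2\le\frac92\varsigma^2+10\,\ell\,\eapp$ and
\[
\rho^*-\E\rho(\hat\theta)\le\epsilon+9H\sqrt{C\,\ell\,\eapp}.
\]
Its expected number of time steps is
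\[
\widetilde O\left(\frac{H^3\Gamma^2D+CH^5D^2}{\epsilon^2}\,\min\Big\{\frac{CH^2\Gamma^2}{\epsilon^2},\ \frac{L_1^2}{\lambda}\Big\}\right),
\]
where $\widetilde O$ hides absolute constants and powers of $\ln(2CH\Gamma D/\epsilon)$. Each time step needs $O(1)$ evaluations of the policy and its score, and $O(d)$ further operations. The algorithm stores $O(d\,\ell)$ numbers.
\end{thm}
\begin{proof}Deferred to the appendix, together with the proofs of the lemmas.\end{proof}

When $\eapp=0$, the bound on $\mathcal E$ is a guarantee on the natural gradients themselves. If $w_k^*$ is an exact natural gradient at $\theta_k$, then $(w_k-w_k^*)^TG_k(w_k-w_k^*)\le2H\|e_k\|_{m_k}^2$.

\section{Lower Bound}
A simple family of problems shows that the dependence of Theorem \ref{thm:main} on $\epsilon$ and $\lambda$ is optimal up to logarithms. The argument is the standard method of Assouad (see Tsybakov 2009).

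{\bf MDP Setup: } There are $d$ states, one option, and actions $\{0,1\}$. The initial state and every later state are uniform, whatever the agent does. For an unknown $g\in\{\pm1\}^d$, action $a$ in state $i$ gives a Bernoulli reward with mean $\frac12+a\delta g_i$. The policy takes action $1$ in state $i$ with probability $\pi_i$, the sigmoid of the $i$th parameter. All parameters start at zero, and $\nu$ is uniform.

\begin{thm}[Matching Lower Bound]\label{thm:lower}
Let $\gamma\in[0,1)$, $0<\epsilon\le1/32$ and $0\le\lambda\le1/64$. Take $\delta=8\epsilon$ and $d=\lfloor1/(64\max\{\epsilon^2,\lambda\})\rfloor$. Every MDP above satisfies Assumptions \ref{as:1}--\ref{as:3} with $L_1=L_2=W=D=1$, $C=2$ and $\eapp=0$, and all eigenvalues of $\Sigma_\theta$ are at least $\lambda$. Suppose that, for every $g$, an algorithm uses at most $n$ time steps in expectation and achieves $\rho^*-\E\rho(\hat\theta)\le\epsilon$. Then
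\[n\ge\frac{2^{-18}}{\epsilon^2\max\{\epsilon^2,\lambda\}}.\]
\end{thm}
\begin{proof}Deferred to the appendix.\end{proof}

\section{Discussion}
We have computed the Fisher matrix of the complete option critic and bounded the length of natural gradient ascent in its geometry. With $\eapp=0$ and the other constants fixed, Theorems \ref{thm:main} and \ref{thm:lower} determine the dimension-free sample complexity to be $\widetilde\Theta(\epsilon^{-2}/\max\{\epsilon^2,\lambda\})$. The proofs of Theorems \ref{thm:length} and \ref{thm:main} never use the particular form of $p_\theta$, so they apply to any positive smooth policy in a finite MDP.

Our result improves the rate of Agarwal et al.\ (2021), but it does not have all of their generality. They allow an arbitrary comparison policy and evaluation distribution, and they charge approximation error only under the comparison policy. We compare with an optimal policy covered from $\xi$, measure approximation error under $m_\theta$, and lose a factor $\sqrt\ell$ on the approximation term. Compared with the algorithm of Tiwari and Thomas, ours needs resets and a logarithmic factor more memory.

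The dimension in Theorem \ref{thm:lower} grows as $\epsilon$ and $\lambda$ shrink, so faster rates that depend on $d$ remain possible. We have not optimized the constants or the powers of $H$, and we report no experiments. It would be interesting to know whether temporal-difference targets on a single trajectory can achieve the same rate.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agarwal, A.; Kakade, S.; Lee, J.; and Mahajan, G. 2021. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \textit{JMLR} 22(98).
\item Agarwal, N.; Bullins, B.; and Singh, K. 2023. Variance-reduced conservative policy iteration. \textit{ALT}.
\item Alfano, C.; Yuan, R.; and Rebeschini, P. 2023. A novel framework for policy mirror descent with general parameterization and linear convergence. \textit{NeurIPS}.
\item Amari, S. 1998. Natural gradient works efficiently in learning. \textit{Neural Computation} 10(2).
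\item Arora, R.; Bassily, R.; Gonz\'alez, T.; Guzm\'an, C.; Menart, M.; and Ullah, E. 2023. Faster rates of convergence to stationary points in differentially private optimization. \textit{ICML}.
\item Bacon, P.-L.; Harb, J.; and Precup, D. 2017. The option-critic architecture. \textit{AAAI}.
\item Bagnell, J. A., and Schneider, J. 2003. Covariant policy search. \textit{IJCAI}.
\item Br\'ezis, H. 1973. \textit{Op\'erateurs maximaux monotones}. North-Holland.
\item Cesani, L.; Papini, M.; and Restelli, M. 2026. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
\item Fatkhullin, I.; Barakat, A.; Kireeva, A.; and He, N. 2023. Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. \textit{ICML}.
\item Hesterberg, T. 1995. Weighted average importance sampling and defensive mixture distributions. \textit{Technometrics} 37(2).
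\item Kakade, S. 2001. A natural policy gradient. \textit{NIPS}.
\item Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. \textit{ICML}.
\item Kostas, J.; Nota, C.; and Thomas, P. 2020. Asynchronous coagent networks. \textit{ICML}.
\item Levy, K., and Shimkin, N. 2012. Unified inter and intra options learning using policy gradient methods. \textit{Proceedings of EWRL 2011}.
\item Liu, Y.; Zhang, K.; Ba\c{s}ar, T.; and Yin, W. 2020. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. \textit{NeurIPS}.
\item Mondal, W. U., and Aggarwal, V. 2024. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. \textit{AISTATS}.
\item Nguyen, L.; Liu, J.; Scheinberg, K.; and Tak\'a\v{c}, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \textit{ICML}.
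\item Paczolay, G.; Papini, M.; Metelli, A. M.; Harmati, I.; and Restelli, M. 2024. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. \textit{Machine Learning}. See also arXiv:2610.03165.
\item Peters, J., and Schaal, S. 2008. Natural actor-critic. \textit{Neurocomputing} 71.
\item Riemer, M.; Cases, I.; Rosenbaum, C.; Liu, M.; and Tesauro, G. 2020. On the role of weight sharing during deep option learning. \textit{AAAI}.
\item Stich, S. 2019. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.
\item Sutton, R.; McAllester, D.; Singh, S.; and Mansour, Y. 1999. Policy gradient methods for reinforcement learning with function approximation. \textit{NIPS}.
\item Sutton, R.; Precup, D.; and Singh, S. 1999. Between MDPs and semi-MDPs. \textit{Artificial Intelligence} 112.
\item Tiwari, S., and Thomas, P. 2019. Natural option critic. \textit{AAAI}. arXiv:1812.01488.
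\item Tsybakov, A. 2009. \textit{Introduction to Nonparametric Estimation}. Springer.
\item Wang, Y.; Wang, Y.; Zhou, Y.; and Zou, S. 2024. Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation. \textit{ICML}.
\item Xu, T.; Wang, Z.; and Liang, Y. 2020. Improving sample complexity bounds for (natural) actor-critic algorithms. \textit{NeurIPS}.
\item Yuan, R.; Du, S.; Gower, R.; Lazaric, A.; and Xiao, L. 2023. Linear convergence of natural policy gradient methods with log-linear policies. \textit{ICLR}.
\item Zhang, S., and Whiteson, S. 2019. DAC: The double actor-critic architecture for learning options. \textit{NeurIPS}.
\end{list}}

\section*{Appendix}
The proofs appear in the order of the statements.

\subsection*{Proof Of Complete Matrix At Every Horizon (Theorem \ref{thm:fisher})}
The start, the horizon and the environment do not depend on $\theta$, so the score of the path is $\sum_{t<\mathcal T}\psi_\theta(Z_t)$. Each summand has mean zero given the past, because $\sum_cp_\theta(x,c)\psi_\theta(x,c)=\nabla1=0$. Conditionally on $\mathcal T$, all cross terms in the second moment therefore vanish. Averaging over $\mathcal T$ gives the formula for $G_\theta^{\mathcal T}$.

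To compute $F_\theta(x)$, generate the choice in three stages.
\begin{enumerate}
\item Decide whether $o=\bar o$, which has probability $\beta'$.
\item If not, draw $o\ne\bar o$ with probability $\piO(s,o)/(1-\piO(s,\bar o))$.
\item Draw $a$ from $\pi_o(s,\cdot)$.
\end{enumerate}
The score $\psi_\theta$ is the sum of the three stage scores. Each has mean zero given the earlier stages, so their second moments add. Stage 3 gives the first term of \eqref{eq:F}, and the Bernoulli draw of stage 1 gives the second. Stage 2 occurs with probability $1-\beta'$. Its score has mean zero and differs from $\nabla\ln\piO(s,o)$ by a vector that does not depend on $o$. This gives the third term. \qed

\subsection*{Derivation Of Compatible Function Approximation For The Tabular Architecture}
The value $Q_\theta(z)$ depends only on $(s,o,a)$. Put
\[
q(s,o)=\sum_a\pi_o(s,a)Q_\theta(s,o,a),\qquad v(s)=\sum_o\piO(s,o)q(s,o),\qquad a_{\mathcal O}=q-v .
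\]
Let $w$ have entry $Q_\theta(s,o,a)-q(s,o)$ at the logit of $\pi_o(s,a)$, entry $a_{\mathcal O}(s,o)$ at the logit of $\piO(s,o)$, and entry $-a_{\mathcal O}(s,o)$ at the logit of $\beta_o(s)$. All entries lie in $[-1,1]$, so $\|w\|\le\sqrt d$.

Write $\partial$ for the derivative along $w$, and abbreviate $\beta=\beta_{\bar o}(s)$ and $\bar a=a_{\mathcal O}(s,\bar o)$. Then $\partial\ln\pi_o=Q_\theta-q$, $\partial\ln\piO=a_{\mathcal O}$ and $\partial\ln\beta=-(1-\beta)\bar a$. For $o\ne\bar o$ this gives
\[\partial\ln\kappa(o|x)=a_{\mathcal O}(s,o)-(1-\beta)\bar a .\]
The same formula holds for $o=\bar o$, because
\[\partial\beta'=\beta\bar a\,\big[(1-\beta)(1-\piO(s,\bar o))+\piO(s,\bar o)\big]=\beta\bar a\,\beta' .\]
Since $V_\theta(x)=v(s)+(1-\beta)\bar a$, we obtain $w^T\psi_\theta=(Q_\theta-q)+(q-V_\theta)=A_\theta$.

The log-softmax and log-sigmoid functions have gradients and Hessians bounded by absolute constants. This property is preserved by $f_1+f_2$ and by $\ln(e^{f_1}+e^{f_2})$, which gives Assumption \ref{as:1}. Adding a constant to all logits of one softmax leaves $p_\theta$ unchanged, so $G_\theta$ is singular.

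\subsection*{Proof Of Path Length (Theorem \ref{thm:length})}
Let $\Delta_k=J^*-J(\theta_k)$ and $\varphi_k=\ln(p_{k+1}/p_k)$. Assumption \ref{as:1} and $K\ge4D$ give, at every decision,
\begin{equation}\label{eq:taylor}
|\varphi_k|\le\eta\Gamma\le\tfrac12,\qquad|\varphi_k-\eta\,w_k^T\psi_k|\le\tfrac12\eta^2\Gamma^2,\qquad|e_k|\le2\Gamma .
\end{equation}

\textit{Step 1: regret.} Put $\Phi_k=-\E_{\mu^*}\ln p_k$, so that $\Phi_k\ge0$ and $\Phi_1\le D$. By \eqref{eq:taylor} and \eqref{eq:pdl},
\[
\Phi_k-\Phi_{k+1}=\E_{\mu^*}\varphi_k\ge\eta\,\big(\Delta_k/H+\E_{\mu^*}e_k\big)-\tfrac12\eta^2\Gamma^2 .
\]
Assumption \ref{as:3} and $\nu\le2m_k$ give $|\E_{\mu^*}e_k|\le\sqrt{2C}\,\|e_k\|_{m_k}$. Summing over $k$, taking expectations and using Jensen's inequality,
\[
\frac1{HK}\sum_{k=1}^K\E\Delta_k\le\frac D{\eta K}+\frac{\eta\Gamma^2}2+\sqrt{2C}\,\mathcal E .
\]
The first two terms on the right add up to $\frac32\Gamma\sqrt{D/K}=\frac32\sqrt C\,\varsigma$. This proves \eqref{eq:regret}.

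\textit{Step 2: one update.} Fix $k$ and let $u=p_{k+1}/p_k-1=\exp(\varphi_k)-1$. Since $|\exp(t)-1-t|\le t^2$ for $|t|\le1$, \eqref{eq:taylor} gives
\[
|u|\le2\eta\Gamma,\qquad|u-\eta\,w_k^T\psi_k|\le2\eta^2\Gamma^2,\qquad p_k\le2p_{k+1}.
\]
Let $\chi(x)=\KL(p_{k+1}(x,\cdot)\,\|\,p_k(x,\cdot))$, and write $\mu_{k+1}(x)$ for the context marginal of $\mu_{k+1}$. By the chain rule for relative entropy,
\begin{equation}\label{eq:chain}
\KL(P_{k+1}\|P_k)=H\sum_x\mu_{k+1}(x)\chi(x),\qquad\text{where}\quad\chi(x)\le\sum_cp_ku^2\le4\eta^2\Gamma^2 .
\end{equation}
At every decision,
\[
u^2\le2\eta uA_k+(u-\eta A_k)^2\le2\eta uA_k+2\eta^2e_k^2+8\eta^4\Gamma^4 .
\]
Because $\sum_cp_kA_k=0$, we have $\sum_cp_kuA_k=\sum_cp_{k+1}A_k$. Substitute these two facts into \eqref{eq:chain}, and use \eqref{eq:pdl} and $p_k\le2p_{k+1}$:
\[
\KL(P_{k+1}\|P_k)\le2\eta(\Delta_k-\Delta_{k+1})+4H\eta^2\|e_k\|^2_{\mu_{k+1}}+8H\eta^4\Gamma^4 .
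\]
To change the measure in the middle term, note that $\mu_{k+1}\le2\mu_k+2(\sqrt{\mu_{k+1}}-\sqrt{\mu_k})^2$ and $\mu_k\le2m_k$. Since $\mu_\theta$ is a marginal of $P_\theta$, \eqref{eq:chain} gives $h^2(\mu_{k+1},\mu_k)\le4H\eta^2\Gamma^2$. With $e_k^2\le4\Gamma^2$ we get
\[\|e_k\|^2_{\mu_{k+1}}\le4\|e_k\|_{m_k}^2+32H\eta^2\Gamma^4 .\]
Therefore
\begin{equation}\label{eq:onestep}
\KL(P_{k+1}\|P_k)\le2\eta(\Delta_k-\Delta_{k+1})+16H\eta^2\|e_k\|_{m_k}^2+136H^2\eta^4\Gamma^4 .
\end{equation}

\textit{Step 3: weighted sum.} Multiply \eqref{eq:onestep} by $k$, sum over $k\le K$, and take expectations. We use the identities $\eta K\sqrt C=D/\varsigma$ and $K\eta^2\Gamma^2=D$.

As $\Delta_{K+1}\ge0$, summation by parts gives $\sum_kk(\Delta_k-\Delta_{k+1})\le\sum_k\Delta_k$. By \eqref{eq:regret}, the first term of \eqref{eq:onestep} contributes at most
\[
HD\big(3+2\sqrt2\,\mathcal E/\varsigma\big)\le HD\big(5+\mathcal E^2/\varsigma^2\big).
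\]
The second term contributes at most $16H\eta^2K^2\mathcal E^2\le16HD^2\mathcal E^2/\varsigma^2$, and the third at most $136H^2D^2$. Since $H,D\ge1$, adding these proves \eqref{eq:energy}.

The last claim follows from $h^2\le\KL$ and the Cauchy--Schwarz inequality:
\[
\Big(\E\sum_kh(P_k,P_{k+1})\Big)^2\le\Big(\sum_k\frac1k\Big)\sum_kk\,\E\,h^2(P_k,P_{k+1}).\tag*{\qed}
\]

\subsection*{Proof Of Lemma \ref{lem:target}}
Write $M=\Pi_k(y)$, $M'=\Pi_j(y)$, $T=\Pi_k(\omega|y)$, $T'=\Pi_j(\omega|y)$ and $\bar T=(T+T')/2$. The laws $\Pi_k$ and $\Pi_j$ have the same countable support. The continuation is drawn from $\bar T$, and
\[
Y=\varrho\,w_j^T\psi_j(Z)+2BU\,(T-\varrho T')/\bar T .
\]
The law of $U$ given $(y,\omega)$ does not depend on the policy. Applying \eqref{eq:unbiased} at $\theta_k$ and at $\theta_j$ gives
\[\E[Y|y]=\varrho\,w_j^T\psi_j(Z)+A_k(Z)-\varrho A_j(Z),\]
which is the first claim. The second holds because $M\varrho^2\le M'$ and $Z$ has law $m_j$ under $M'$.

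For the variance, write $T-\varrho T'=\varrho(T-T')+(1-\varrho)T$. We have $(T-T')^2\le4\bar T(\sqrt T-\sqrt{T'})^2$ and $T\le2\bar T$. Since $|BU|\le1$,
\[
\operatorname{Var}(Y|y)\le4\sum_\omega\frac{(T-\varrho T')^2}{\bar T}\le32\varrho^2h^2(T,T')+16(1-\varrho)^2 .
\]
Now $M\varrho^2=\min\{M,M'\}\le\sqrt{MM'}$ and $M(1-\varrho)^2\le(\sqrt M-\sqrt{M'})^2$. Hence
\[
\E\operatorname{Var}(Y|y)\le32\Big(h^2(M,M')+\sum_y\sqrt{MM'}\,h^2(T,T')\Big).
\]
The bracket equals $2-2\sum_{y,\omega}\sqrt{MM'TT'}$, which is $h^2(\Pi_k,\Pi_j)$. \qed

\subsection*{Proof Of Lemma \ref{lem:sgd}}
Write $\alpha,N,\sigma,\psi,A$ without the index $k$. Norms and inner products of functions are taken under the law of the prefix $y$ at $\theta_k$. For functions of $Z$ this is the $m_k$-norm. By Lemma \ref{lem:target},
\[
Y=A(Z)+\bar e(y)+\zeta,\qquad\E[\zeta|y]=0,\qquad\E\zeta^2=\sigma^2,\qquad\|\bar e\|^2\le\|e_j\|^2_{m_j}.
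\]
If $j=0$, the same decomposition holds with $\bar e=0$, by \eqref{eq:unbiased}.

Let $v^*$ be the vector of Assumption \ref{as:2}, projected orthogonally onto the range of $\Sigma_k$. This range is the span of the scores on the support of $m_k$. So $\|v^*\|\le W$, and $f^*=v^{*T}\psi-A$ satisfies $\|f^*\|^2\le\eapp$. Every $v_n$ lies in the same range, because projection onto the ball only rescales.

Put $f_n=v_n^T\psi-A$ and $r_n=\E\|v_n-v^*\|^2$, so that $r_0\le W^2$. Projection onto the ball does not increase the distance to $v^*$, and the new episode is independent of $v_n$. Expanding the square gives
\[
r_{n+1}\le r_n-2\alpha\,\E\langle f_n-\bar e,\,f_n-f^*\rangle+\alpha^2L_1^2\big(\E\|f_n-\bar e\|^2+\sigma^2\big).
\]
We use the identity
\[
2\langle f_n-\bar e,\,f_n-f^*\rangle=\|f_n\|^2-\|\bar e\|^2-\|f^*\|^2+\|f_n-\bar e-f^*\|^2 .
\]
Since $\alpha L_1^2\le\frac12$, we also have $\alpha L_1^2\|f_n-\bar e\|^2\le\|f_n-\bar e-f^*\|^2+\|f^*\|^2$. Together these give
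\begin{equation}\label{eq:sgd}
\alpha\big(\E\|f_n\|^2-\|\bar e\|^2-2\eapp-\alpha L_1^2\sigma^2\big)\le r_n-r_{n+1}.
\end{equation}
By the definition of $\lambda$, we have $\lambda r_n\le\E\|f_n-f^*\|^2\le2\E\|f_n\|^2+2\eapp$. Hence $\frac1{\ell+1}\E\|f_n\|^2\ge\lambda'r_n-\eapp$. Put $q=1-\alpha\lambda'\in(0,1]$ and $\Xi=\|\bar e\|^2+3\eapp+\alpha L_1^2\sigma^2$. Then \eqref{eq:sgd} implies
\[
\alpha\Big(\frac\ell{\ell+1}\E\|f_n\|^2-\Xi\Big)\le q\,r_n-r_{n+1}.
\]
As in Stich (2019), multiply by $q^{-(n+1)}$ and sum over $0\le n<N$. The right side telescopes to at most $W^2$. By convexity of the squared norm and the definition of $w_k$,
\[
\frac\ell{\ell+1}\E\|e_k\|_{m_k}^2\le\Xi+\frac{W^2}{\alpha\sum_{n=1}^Nq^{-n}} .
\]
If $\lambda=0$, the denominator is $\alpha N\ge\tau=\ell W^2/\varsigma^2$. If $\lambda>0$, it is
\[(q^{-N}-1)/\lambda'\ge(\exp(\lambda'\tau)-1)/\lambda'=\ell W^2/\varsigma^2 .\]
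In both cases the last term is at most $\varsigma^2/\ell$. \qed

\subsection*{Proof Of Lemma \ref{lem:episode}}
Let $\chi$ be as in \eqref{eq:chain}, and let $\chi_t=\E\chi(X_t)$ for the chain started from $\xi$ under $\theta_{k+1}$. Put $\mathcal K=\KL(P_{k+1}\|P_k)$. Then $\mathcal K=\sum_t\gamma^t\chi_t$ and $\chi_t\le4D/K$.

By the chain rule, $\KL(\Pi_{k+1}\|\Pi_k)$ is the expectation under $\Pi_{k+1}$ of the sum of $\chi$ over all draws from the policy in an episode. We condition on the coin of the prefix.

\textit{Heads.} If $B=-1$, there are $I'+1$ draws along a chain started from $d_0$. If $B=1$, there are $I'$ draws along a chain started from $d_1$. Since $\xi=\frac12(d_0+d_1)$, the expected sum is at most $\mathcal K$.

\textit{Tails.} For either sign, the executed decisions form a chain started from $\xi$ and stopped at the independent time $I+I'$. We have $\Pr(I+I'\ge t)=\gamma^t(1+t/H)$. With probability $\frac12$ there is one more, unexecuted, draw at time $I$. The expected sum is therefore
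\[
\sum_{t\ge0}\gamma^t(1+t/H)\chi_t+\frac{\mathcal K}{2H}.
\]
Let $t_0=\lceil H\ln K\rceil$. Then $t\le t_0+(t-t_0)_+$ and $t_0/H\le1+\ln K$. Also $\sum_t\gamma^t(t-t_0)_+=\gamma^{t_0+1}H^2\le H^2/K$. So the expected sum is at most $(\frac52+\ln K)\mathcal K+4HD/K^2$.

Averaging the two cases gives at most $(\frac74+\frac12\ln K)\mathcal K+2HD/K^2$. Finally, $\frac74+\frac12\ln K\le\ell$ for $K\ge4$. \qed

\subsection*{Proof Of Sample Complexity (Theorem \ref{thm:main})}
\textit{Step 1: unrolling the recursion.} Passing from an index to its parent deletes its lowest nonzero binary digit. Call the positive indices reached from $k$ in this way, including $k$, the \textit{ancestors} of $k$. Each $k\le K$ has at most $\ell$ ancestors. An index $j$ is an ancestor of $k$ only if $j\le k<j+b_j$, so it is an ancestor of at most $b_j$ indices.

Take expectations in Lemma \ref{lem:sgd}, iterate along the ancestors using $(1+1/\ell)^\ell\le3$, and average over $k$. Since $b_j\alpha_jL_1^2\le\alpha_0Kj/b_j$, we get
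\begin{equation}\label{eq:unroll}
\mathcal E^2\le9\ell\eapp+3\varsigma^2+3\alpha_0\sum_{j=1}^K\frac j{b_j}\,\E\sigma_j^2 .
\end{equation}

\textit{Step 2: the total variance.} Let $h_i=h(\Pi_i,\Pi_{i+1})$ and $S=\sum_{i=1}^Ki\,\E h_i^2$. There are $\ell$ indices with $j=b_j$, and each has $\sigma_j^2\le4$. Every other index has $j\ge3b_j$, so $j-b_j\ge2j/3$. For these, Lemma \ref{lem:target}, the triangle inequality and the Cauchy--Schwarz inequality give
\[
\frac j{b_j}\sigma_j^2\le\frac{32j}{b_j}\Big(\sum_{i=j-b_j}^{j-1}h_i\Big)^2\le32j\sum_{i=j-b_j}^{j-1}h_i^2\le48\sum_{i=j-b_j}^{j-1}i\,h_i^2 .
\]
Indices with the same $b_j$ have disjoint ranges of summation, and $b_j$ takes $\ell$ values. So the sum in \eqref{eq:unroll} is at most $\ell(4+48S)$.

\textit{Step 3: solving for $\mathcal E$.} Each $w_k$ is an average of vectors of norm at most $W$, and $K\ge81D$, so Theorem \ref{thm:length} applies. By Lemma \ref{lem:episode} and \eqref{eq:energy},
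\[
S\le\ell HD^2\big(141H+17\mathcal E^2/\varsigma^2\big)+2HD\le\ell H^2D^2\big(143+17\mathcal E^2/\varsigma^2\big).
\]
By the choice of $\alpha_0$,
\[
3\alpha_0\ell(4+48S)\le3\cdot2^{-15}\big(6868\,\varsigma^2+816\,\mathcal E^2\big)\le\varsigma^2+\tfrac1{10}\mathcal E^2 .
\]
The quantity $\mathcal E$ is finite by \eqref{eq:taylor}. Thus \eqref{eq:unroll} gives $\frac9{10}\mathcal E^2\le9\ell\eapp+4\varsigma^2$, and so $\mathcal E^2\le10\ell\eapp+\frac92\varsigma^2$.

\textit{Step 4: the return.} It follows that $\sqrt2\,\mathcal E\le3\varsigma+\sqrt{20\ell\eapp}$. By \eqref{eq:rhoJ} and \eqref{eq:regret},
\[
\rho^*-\E\rho(\hat\theta)\le2H\sqrt C\,\big(\tfrac92\varsigma+\sqrt{20\ell\eapp}\big)\le9H\Gamma\sqrt{D/K}+9H\sqrt{C\ell\eapp}.
\]
The first term on the right is at most $\epsilon$, by the choice of $K$.

\textit{Step 5: the cost.} The indices with $b_k=K/2^v$ are $k=ib_k$ for odd $i\le2^v$, and $\sum_{i\le2^v}1/i\le1+v$. Hence
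\[\sum_{k=1}^K\frac{b_k^2}k\le K\sum_{v\ge0}(1+v)2^{-v}=4K .\]
The number of episodes is therefore
\[
\sum_{k=1}^KN_k\le K+\tau L_1^2\sum_{k=1}^K\Big(2+\frac{b_k^2}{\alpha_0kK}\Big)\le K+\tau L_1^2\Big(2K+\frac4{\alpha_0}\Big).
\]
We have $K\le162H^2\Gamma^2D/\epsilon^2$. This gives $\varsigma^{-2}\le162\,CH^2/\epsilon^2$ and $1/\alpha_0=O(\ell^2CH^4D^2/\epsilon^2)$. Using $\ln(1+t)\le t$ and $\lambda W^2\le L_1^2W^2\le\Gamma^2$,
\[
\tau L_1^2\le\min\Big\{\frac{\ell\,\Gamma^2}{\varsigma^2},\ \frac{(2\ell+2)L_1^2}\lambda\ln\Big(1+\frac{\Gamma^2}{\varsigma^2}\Big)\Big\}.
\]
An episode takes at most $2H$ expected steps, and the minimum in the theorem is at least $1$. The stated bound follows.

Each episode needs two scores, two running likelihood ratios and one update of $v_n$. The weighted average is maintained online. Every ancestor of $k+1$ other than itself is an ancestor of $k$. It is thus enough to store $(\theta_j,w_j)$ for the at most $\ell$ ancestors of the current index. \qed

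\subsection*{Proof Of Matching Lower Bound (Theorem \ref{thm:lower})}
\textit{The assumptions.} Let $\mathbf e_i$ be the $i$th basis vector. The score is $\psi_\theta(i,a)=(a-\pi_i)\mathbf e_i$, so Assumption \ref{as:1} holds with $L_1=L_2=1$. The initial policy is uniform, so $D=1$.

The next state does not depend on the action, so $A_\theta(i,a)=(1-\gamma)\delta g_i(a-\pi_i)$. Thus $A_\theta=w^T\psi_\theta$ for $w=(1-\gamma)\delta g$, and $\|w\|\le8\epsilon\sqrt d\le1$. States are uniform under every policy, so $\mu^*\le2\nu$. Finally $\Sigma_\theta\succeq\frac12\E_\nu\psi_\theta^{\otimes2}$. The latter matrix is diagonal, with entries
\[\frac{\pi_i^2+(1-\pi_i)^2}{4d}\ge\frac1{8d}\ge\lambda .\]

\textit{The bound.} Let $\mathrm{err}_i(g)$ be the probability that the returned policy takes, in state $i$, the action that is suboptimal under $g$. Then
\[\rho^*-\rho(\hat\theta)=\frac\delta d\sum_i\mathrm{err}_i(g).\]
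Let $g^i$ be $g$ with its $i$th sign reversed, so that $\mathrm{err}_i(g)+\mathrm{err}_i(g^i)=1$. Let $n_i$ be the number of steps taken in state $i$.

For $\delta\le\frac14$, the relative entropy between Bernoulli laws with means $\frac12\pm\delta$ is $2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2$. By the chain rule and Wald's identity, the relative entropy between the laws of the whole run under $g$ and under $g^i$ is at most $16\delta^2\,\E_gn_i$. Pinsker's inequality then gives
\[
\E_g\mathrm{err}_i(g)+\E_{g^i}\mathrm{err}_i(g^i)\ge1-\sqrt{8\delta^2\,\E_gn_i}.
\]
Average over uniform $g$ and $i$, and use Jensen's inequality with $\sum_i\E_gn_i\le n$. It follows that some $g$ has
\[
\rho^*-\E_g\rho(\hat\theta)\ge\frac\delta2\Big(1-\sqrt{8\delta^2n/d}\Big).
\]
If $n\le d/(32\delta^2)$, the right side is at least $\delta/4=2\epsilon$, a contradiction. Hence $n>d/(2^{11}\epsilon^2)$. Since $d\ge1/(2^7\max\{\epsilon^2,\lambda\})$, the theorem follows. \qed

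\end{document}
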